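# Essential Optimality Is Undecidable for Polynomial Programs with Three Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The essential optimal value of a polynomial program on a box is the limit of its worst-case optimal value when the constraints are perturbed by polynomials of arbitrary degree whose norm tends to zero. Let the norm dominate the uniform norm. With at most one equality constraint this value is computable. We prove that with three equations and one inequality in five variables it is not. In fact, no algorithm separates the systems that stay feasible under every continuous perturbation of size one from those that are made infeasible by a polynomial one-parameter deformation. For norms dominating the $C^1$ norm, essential feasibility is undecidable for $m$ equations and one inequality in $n$ variables whenever $m\ge3$ and $n\ge m+2$, and also for systems of quadratic equations of unrestricted size. For these norms it is also undecidable whether a given nonisolated solution of four equations in seven variables is stable.

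**Key words:** Essential optimal value, Nonlinear equality constraints, Polynomial optimization, Robust global optimization, Stability of feasibility, Undecidability.

## 1. Introduction

Consider the polynomial program

$$\min\{f(x)\mid g(x)\le 0,\ h(x)=0,\ x\in B\}. \tag{P}$$

Here $B\subset\mathbb R^n$ is a box with rational vertices and nonempty interior, and $f$, $g=(g_1,\dots,g_l)$, $h=(h_1,\dots,h_m)$ are polynomials with rational coefficients. By Tarski's theorem [1], (P) can be solved exactly in finitely many steps.

An exact solution may, however, disappear under an arbitrarily small change of the constraints. For inequality constraints, Tuy [11] therefore proposed to look for an *essential* optimal solution. His SIT algorithms for d.c. and monotonic problems find one, within a given tolerance, in finitely many steps and without a regularity assumption. We ask whether such a method can exist when nonlinear equations are present.

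Fix a norm $\|\cdot\|$ on the real polynomials in $x$. A *$\delta$-perturbation* of (P) replaces each $g_i$ and $h_j$ by a polynomial, of any degree, at distance at most $\delta$ from it. Let $v(\delta)$ be the supremum of the optimal values of all $\delta$-perturbations, with $\min\emptyset=+\infty$. We call

$$v^*=\lim_{\delta\searrow0}v(\delta)$$

the *essential optimal value*, and we call (P) *essentially feasible* if $v^*<+\infty$. We always assume that $\|\cdot\|$ dominates the uniform norm on $B$, that is, is at least a constant multiple of it. Examples are the $C^r$ norms and the maximum modulus on a bounded complex neighbourhood of $B$. For $m=0$ one has $v^*=\inf\{f(x)\mid g(x)<0,\ x\in B\}$, in agreement with [11].

Our main result is that $v^*$ is not computable when $m=3$ and $n=5$, whichever such norm is chosen. Thus robust solution can be algorithmically impossible where exact solution is possible.

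Several sufficient conditions for stability are known, among them regularity in the sense of Robinson [9], tests based on Miranda's theorem [6], and the topological degree [5]. Our result shows that no effectively checkable condition is both sufficient and necessary.

The closest earlier work is that of Franek and Krčál [3], applied to optimization in [4]. They consider $m$ piecewise linear equations on a simplicial complex, under continuous perturbations of a prescribed uniform size. Robust solvability is then decidable if $m\le2$, if $m$ is even (using [13]), or if the dimension is at most $2m-3$. It is undecidable for odd $m\ge3$ in dimension $2m-2$. By approximation, they deduce that for polynomial systems a small radius of robustness cannot be distinguished from a large one. This leaves the limit $\delta\searrow0$ open, because a polynomial approximation of an unstable system may be stable. Their argument also gives no control on the derivatives of the perturbations.

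We obtain an exact alternative: either all continuous perturbations of size one are feasible, or a single polynomial deformation destroys feasibility. One consequence is that, for perturbations small in $C^1$, undecidability holds for every $m\ge3$ and $n\ge m+2$. This includes the even $m$ and the low dimensions in which the problem of [3] is decidable.

Three ideas are borrowed. Robustness is linked to the extension of maps into spheres as in [3]. Diophantine equations are encoded in products of homotopy data, following Čadek, Krčál, Matoušek, Vokřínek and Wagner [2]. Tuples of univariate polynomials without a common real root are regarded as loops in a sphere, as in [7, 12]. The new part is a construction in which every Diophantine solution, however large, is realized by a polynomial deformation of equations fixed in advance.

Section 2 settles the case $m\le1$ and states the main theorem. Section 3 constructs the constraints, and Sections 4 and 5 prove the two halves of the theorem. Section 6 gives the applications, including those to the canonical d.c. and monotonic problems. A small example follows in Section 7, and Section 8 lists the cases that remain open.

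## 2. Pitfall of Nonisolated Feasibility

When equations are present, a nonisolated feasible point need not be stable. Consider on $B=[-2,2]^2$ the system

$$1-x_1^2\le0,\qquad x_1x_2^2=0 .$$

It has no isolated solution, and it stays feasible under all small changes of the right-hand sides. But the equation $x_1x_2^2+\lambda x_1=0$ is incompatible with the inequality for every $\lambda>0$. So stability depends on the degree of the perturbations that are tried. For one equation there is nevertheless a simple criterion.

**PROPOSITION 1.** *Let $m\le1$. Put $S=\{x\in B\mid g(x)<0\}$ if $m=0$, and*

$$S=\{x\in B\mid g(x)<0\}\cap \mathrm{cl}\{x\in B\mid h(x)>0\}\cap\mathrm{cl}\{x\in B\mid h(x)<0\}$$

*if $m=1$. Then $v^*=\inf_S f$. In particular, $v^*$ is computable by quantifier elimination.*

*Proof.* We treat $m=1$; for $m=0$, omit all reference to $h$. Arbitrarily near any $x\in S$ there is a segment in $B$ on which $g<0$ and at whose ends $h$ has opposite signs. Both properties survive small perturbations, so $v^*\le f(x)$.

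Conversely, let $\gamma<\inf_Sf$ and $\eta>0$, and put $X=\{x\in B\mid g\le-\eta,\ f\le\gamma\}$. If $h\not\equiv0$, the two closures in the definition of $S$ cover $B$ and have no common point in $X$. Choose a polynomial $u$ that is positive on the part of $X$ in the first closure and negative on the part in the second. If $h\equiv0$, take $u=1$. For $\lambda>0$ the function $h+\lambda u$ has no zero in $X$, so the problem with constraints $g+\eta\le0$, $h+\lambda u=0$ has value greater than $\gamma$. Taking first $\eta$ and then $\lambda$ small gives $v^*\ge\gamma$. □

With three equations the situation is different. Below, $|\cdot|$ is the Euclidean norm.

**THEOREM 1.** *There is an algorithm that converts a system $\mathcal D$ of Diophantine equations into polynomials $g:\mathbb R^5\to\mathbb R$ and $h:\mathbb R^5\to\mathbb R^3$, with rational coefficients, having the following properties. One has $g(x)>0$ for $|x|\ge1$, and some point satisfies $g\le-1$, $h=0$. Moreover:*

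(i) *If $\mathcal D$ has no integer solution, then every continuous map $\tilde h:\{g\le-1\}\to\mathbb R^3$ with $|\tilde h-h|\le1$ has a zero.*

(ii) *If $\mathcal D$ has an integer solution, then there are a polynomial map $h(x,\lambda)$ with $h(x,0)=h(x)$ and a number $\lambda_0>0$ such that $h(x,\lambda)\ne0$ whenever $g(x)\le0$ and $0<\lambda\le\lambda_0$.*

By Matiyasevich's theorem [8], no algorithm decides whether $\mathcal D$ has an integer solution.

## 3. Construction of the Constraints

Let $S^1$ be the unit circle in $\mathbb R^2$, and let $e=(1,0)\in S^1$. Homology and cohomology have integer coefficients. We use general position and regular neighbourhoods as in [10].

### 3.1. FROM INTEGERS TO MAPS INTO THE CIRCLE

We may assume that $\mathcal D$ has unknowns $z_1,\dots,z_r$ and consists of equations of the types $z_i=1$, $z_i+z_j=z_k$ and $z_iz_j=z_k$. Introduce vectors $\alpha=(\alpha_0,\dots,\alpha_r)$ and $\beta=(\beta_0,\dots,\beta_r)$. Impose $\alpha_i\beta_0=\alpha_0\beta_i$ for all $i$, and replace the three types of equations by

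$$\alpha_i\beta_0=\alpha_0\beta_0,\qquad(\alpha_i+\alpha_j)\beta_0=\alpha_k\beta_0,\qquad\alpha_i\beta_j=\alpha_k\beta_0 .$$

The result has the form

$$\ell_{j1}(\alpha)\,\ell'_{j2}(\beta)-\ell_{j2}(\alpha)\,\ell'_{j1}(\beta)=0,\qquad j=1,\dots,q, \tag{1}$$

with integer linear forms $\ell_{jk}$, $\ell'_{jk}$. The system $\mathcal D$ is solvable if and only if (1) has an integer solution with $\alpha_0=\beta_0=1$. By homogeneity, it is equivalent to require $\alpha_0=\pm1$ and $\beta_0=\pm1$.

Place $q+r+1$ polyhedral solid tori in disjoint balls of $\mathbb R^3$. Let $N_1,\dots,N_q$ be the boundaries of the first $q$, and put $N=\bigcup N_j$. Take exterior collars of the $N_j$ together with the remaining $r+1$ solid tori, and join these pieces in a chain by solid tubes that miss $N$. The resulting 3-manifold $V$ has $N\subset\partial V$. It is homotopy equivalent to the wedge of the $N_j$ and $r+1$ circles. So $H_1(V)$ has a basis consisting of bases $A_{j1},A_{j2}$ of the groups $H_1(N_j)$ and of classes $S_0,\dots,S_r$.

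Choose an oriented polygonal link $E_1\subset V\setminus N$ whose components represent the classes

$$S_0\qquad\text{and}\qquad A_{jk}-\ell_{jk}(S_0,\dots,S_r),\quad j=1,\dots,q,\ k=1,2 .$$

This is possible by general position. Choose $E_2$ in the same way, using the forms $\ell'_{jk}$. Let $\zeta_i:E_i\to S^1$ have degree one on the component representing $S_0$ and be equal to $e$ on the other components. Write $[\zeta_i]\in H^1(E_i)$ for its class.

**LEMMA 1.** (a) *Suppose that $\omega_1,\omega_2\in H^1(V)$ satisfy $\omega_i|E_i=\pm[\zeta_i]$, and that $\omega_1\smile\omega_2$ vanishes on every $N_j$. Then $\mathcal D$ is solvable.*

(b) *If $\mathcal D$ is solvable, there are continuous maps $w_1,w_2:V\to S^1$ with $w_i=\zeta_i$ on $E_i$, such that at each point of $N$ at least one of them equals $e$.*

*Proof.* (a) Put $\alpha_i=\omega_1(S_i)$ and $\beta_i=\omega_2(S_i)$. The conditions on $E_1$ and $E_2$ say that $\alpha_0,\beta_0\in\{\pm1\}$ and

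$$\omega_1(A_{jk})=\ell_{jk}(\alpha),\qquad\omega_2(A_{jk})=\ell'_{jk}(\beta). \tag{2}$$

Up to sign, the value of $\omega_1\smile\omega_2$ on the torus $N_j$ is therefore the left side of (1).

(b) Take a solution of (1) with $\alpha_0=\beta_0=1$. Define $\omega_1,\omega_2$ by (2) and by $\omega_1(S_i)=\alpha_i$, $\omega_2(S_i)=\beta_i$. By (1), their restrictions to $N_j$ are integer multiples $k_1\sigma$ and $k_2\sigma$ of a single class $\sigma$.

Represent $\sigma$ by a map $N_j\to S^1$. Compose it with the loop in $(S^1\times\{e\})\cup(\{e\}\times S^1)$ that runs $k_1$ times around the first circle and then $k_2$ times around the second. This defines $(w_1,w_2)$ on $N$, with at least one component equal to $e$ at each point.

Put $w_i=\zeta_i$ on $E_i$. On the disjoint union $N\cup E_i$, the map $w_i$ represents the restriction of $\omega_i$. Since $S^1$ is a $K(\mathbb Z,1)$, the homotopy extension property gives an extension of $w_i$ to $V$. □

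### 3.2. A POLYHEDRON IN $\mathbb R^5$

Let $T=(\mathbb R/8\mathbb Z)^2$, with coordinates $(\theta_1,\theta_2)$. Define $\psi:\mathbb R/8\mathbb Z\to[-1,1]$ to be $\theta$ on $[-1,1]$, $1$ on $[1,3]$, $4-\theta$ on $[3,5]$, and $-1$ on $[5,7]$. Put $p_i=\psi(\theta_i)$. In $T$ consider the four disjoint arcs

$$I_1=[-1,1]\times\{2\},\quad I_1'=[3,5]\times\{2\},\quad I_2=\{6\}\times[-1,1],\quad I_2'=\{6\}\times[3,5],$$

and the open square $Q=(\tfrac32,\tfrac52)\times(\tfrac{11}2,\tfrac{13}2)$. On $Q$ we have $|p_1|=|p_2|=1$.

Let $W_i$ be $V$ with a cone attached along $E_i$. Points of the cone are written $(t,y)$, with $y\in E_i$ and $0\le t\le1$. The apex is $t=0$ and the base is $t=1$. Define

$$K=\big((T\setminus Q)\times N\big)\ \cup\ \big((I_1\cup I_1')\times W_1\big)\ \cup\ \big((I_2\cup I_2')\times W_2\big).$$

We regard $p_1,p_2$ as functions on $K$, through the projection to $T$.

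**LEMMA 2.** *The compact polyhedron $K$ has a piecewise linear embedding in $\mathbb R^5$.*

*Proof.* A bicollared torus in $\mathbb R^3$ gives an embedding of $T\times\mathbb R^3$ in $\mathbb R^5$. Apart from the four pieces $I\times\mathrm{Cone}(E_i)$, where $I$ runs through the four arcs, $K$ already lies in $T\times\mathbb R^3$.

Choose four disjoint embedded rectangles $I\times[0,2]\subset T$, with $I\times\{0\}=I$ and $I\times[1,2]\subset Q$. Realize $I\times\mathrm{Cone}(E_i)$ as

$$(I\times[0,1]\times E_i)\ \cup\ \{(\theta,\tau,(2-\tau)y)\mid\theta\in I,\ 1\le\tau\le2,\ y\in E_i\}.$$

The first part misses $T\times N$ because $E_i\cap N=\emptyset$, and the second part lies over $Q$. As the rectangles are disjoint, this set meets the rest of $K$ exactly in $I\times E_i$. □

From now on $K$ lies in the ball $|x|<1/2$ of $\mathbb R^5$. Let $X$ be a compact polyhedral neighbourhood of $K$ in that ball, with a retraction $\rho:X\to K$. Functions on $K$ are extended to $X$ by composing with $\rho$.

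### 3.3. THE POLYNOMIALS

Write $\mathbb R^3=\mathbb R\times\mathbb R^2$ and $\nu=(1,0,0)$. Define a commutative bilinear product by

$$(u_0,u')\circ(v_0,v')=(u_0v_0,\ u_0v'+v_0u').$$

Its unit is $\nu$, it satisfies $|u\circ v|\le2|u||v|$, and

$$u\ne0,\ v_0\ne0\quad\Longrightarrow\quad u\circ v\ne0. \tag{3}$$

For $0\le t\le1$ and $w\in S^1$, let $R(t,w)$ be the rotation through the angle $\pi t/2$, in the plane of $\nu$ and $(0,w)$, that turns $(0,w)$ towards $\nu$. Thus $R(0,w)$ is the identity, while $R(1,w)$ sends $(0,w)$ to $\nu$ and $\nu$ to $(0,-w)$. Let $\chi(t)=\min\{1,2-2t\}$.

Put $C_i=I_i\times\mathrm{Cone}(E_i)$. On $C_i$, with $R=R(t,\zeta_i(y))$, define

$$G_i=R\,\big(\chi(t)p_i,\ t\zeta_i(y)\big),\qquad \xi_i=\chi(t)R\nu+\big(1-\chi(t)^2\big)\frac{p_iG_i}{|G_i|^2}. \tag{4}$$

The last term is taken to be zero for $t\le1/2$. On the rest of $K$, including $I_i'\times W_i$, put $G_i=\nu$ and $\xi_i=p_i\nu$. The two definitions agree at $t=1$, so $G_i$ and $\xi_i$ are continuous. They satisfy

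$$\langle\xi_i,G_i\rangle=p_i,\qquad|G_i|\le\sqrt2,\qquad|\xi_i|\le3 .$$

Fix $\varepsilon=10^{-3}$. Choose polynomial maps $\hat G_i$, $\hat\xi_i$, with rational coefficients, that are within $\varepsilon$ of $G_i$, $\xi_i$ on $X$. Define

$$P_i=\langle\hat\xi_i,\hat G_i\rangle,\qquad h=4\,(P_1^2\hat G_1)\circ(P_2^2\hat G_2). \tag{5}$$

Then

$$|P_i-p_i|\le5\varepsilon\quad\text{on }X. \tag{6}$$

Next choose a rational polynomial $g_0$ with $g_0\le-2$ on $K$ and $g_0\ge1$ on $\{|x|\le1\}\setminus X$. Put $g=g_0+C|x|^{2M}$, where the integer $C$ exceeds the sum of the absolute values of the coefficients of $g_0$, and $M$ is so large that $2M>\deg g_0$ and $C4^{-M}\le1$. Then

$$K\subset\{g\le-1\},\qquad\{g\le0\}\subset X. \tag{7}$$

By (6), $P_1$ changes sign along $I_1\times\{y\}$ for any $y\in V$. Hence some point of $K$ satisfies $h=0$.

All these steps are effective. The polyhedra, the embedding and the retraction are finite objects that can be chosen with rational vertices and found by enumeration. The maps $G_i$ and $\xi_i$ can be evaluated to any precision, with a computable modulus of continuity, so the polynomial approximations can also be found by enumeration. Nothing in the construction depends on knowing whether $\mathcal D$ is solvable.

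## 4. Essential Feasibility Criterion

By (7), the following proposition proves Theorem 1(i).

**PROPOSITION 2.** *If some continuous map $\tilde h:K\to\mathbb R^3\setminus\{0\}$ satisfies $|\tilde h-h|\le1$, then $\mathcal D$ is solvable.*

*Proof.* Put $G=G_1\circ G_2$. This map equals $G_i$ on $C_i$ and $\nu$ elsewhere. Let

$$Y=\{x\in K\mid |p_1|=|p_2|=1\}.$$

On $Y$ we have $|G|\ge4/5$, because $\chi(t)^2+t^2\ge4/5$. By (5) and (6), also $|h-4G|\le1$ on $Y$. Thus $|\tilde h-4G|<|4G|$ on $Y$, and $\tilde h|Y$ is homotopic to $G|Y$ in $\mathbb R^3\setminus\{0\}$. By the homotopy extension property, $G|Y$ extends to a map $\Psi:K\to\mathbb R^3\setminus\{0\}$.

Let $\Gamma_1,\Gamma_2\subset T$ be the circles $\theta_2=2$ and $\theta_1=6$, so that $\Gamma_i\supset I_i\cup I_i'$. Enlarge $K$ abstractly by adding $Q\times N$ and the missing parts of $(\Gamma_1\cup\Gamma_2)\times V$. The new pieces meet $K$ only at points of $Y$ where $G=\nu$. We may therefore extend $\Psi$ over them by the constant $\nu$.

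Let $\mu$ generate $H^2(\mathbb R^3\setminus\{0\})$, and put $u=\Psi^*\mu$. Define $\omega_i\in H^1(V)=\mathrm{Hom}(H_1(V),\mathbb Z)$ by

$$\omega_i(\gamma)=\langle u,\Gamma_i\times\gamma\rangle .$$

We verify the hypotheses of Lemma 1(a).

*The cup product.* Let $\tau_1,\tau_2\in H^1(T)$ be dual to $\Gamma_1,\Gamma_2$. The map $\Psi$ is constant on $\{(6,2)\}\times N_j$. By the Künneth formula, the restriction of $u$ to $T\times N_j$ therefore has the form

$$\pm\,\tau_1\times\omega_1\ \pm\ \tau_2\times\omega_2\ +\ k\,(\tau_1\tau_2\times1),\qquad k\in\mathbb Z .$$

Its square is $\pm2\,\tau_1\tau_2\times(\omega_1\smile\omega_2)$. This square vanishes because $\mu^2=0$. Since $H^4(T\times N_j)=\mathbb Z$, it follows that $\omega_1\smile\omega_2=0$ on $N_j$.

*The values on the links.* Let $\gamma$ be a component of $E_i$. Outside $I_i\cup I_i'$, the map $\Psi$ equals $\nu$ on $\Gamma_i\times\gamma$. So $\omega_i(\gamma)$ is the sum of the degrees of $\Psi$ on the two cylinders $I\times\gamma$, where $I\in\{I_i,I_i'\}$, each taken relative to its boundary.

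Consider the 3-ball $\Omega=I\times\mathrm{Cone}(\gamma)$. Its boundary consists of $I\times\gamma$, where $G=\nu$, and of $\partial I\times\mathrm{Cone}(\gamma)\subset Y$, where $G=\Psi$. As $\Psi$ has no zero in $\Omega$, its degree on $\partial\Omega$ is zero. Hence the degree of $\Psi$ on $I\times\gamma$ equals, up to sign, the degree of $G$ on $\partial\Omega$.

For $I=I_i'$ this degree is zero, since $G\equiv\nu$. For $I=I_i$, shrink the angle of rotation in (4) to zero and deform $\chi$ linearly to $1$. No zero appears on $\partial\Omega$, and $G$ is deformed into $(p_i,t\zeta_i(y))$. The degree of that map is $\pm\deg(\zeta_i|\gamma)$.

Only one component of $E_i$ carries a nonzero degree, so $\omega_i|E_i=\pm[\zeta_i]$. Lemma 1(a) now applies. □

## 5. Finding a Polynomial Perturbation

We deform each factor $P^2\hat G$ of (5) into

$$F(x,\lambda)=P^2\hat G+\lambda P\,a+\lambda^2c, \tag{8}$$

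with coefficient maps $a(x)$ and $c(x)$. Near the hypersurface $P=0$, the direction of $F$ traces a loop in the unit sphere as $s=P/\lambda$ runs through $\mathbb R$. The Diophantine solution will be stored in the dependence of this loop on $x$.

The next estimate has the same order as the last two terms of (8). This is what will allow us to replace $a$ and $c$ by polynomials.

**LEMMA 3.** *Let $X$ be compact, let $\hat G,\hat\xi,a,c:X\to\mathbb R^3$ be continuous, and put $P=\langle\hat\xi,\hat G\rangle$. Assume that each zero $x$ of $P$ satisfies one of the following conditions:*

(A) *$\hat G(x)\ne0$, and $s^2\hat G(x)+s\,a(x)+c(x)\ne0$ for all real $s$;*

(B) *near $x$ one has $a=\hat\xi\ne0$, $c\ne0$ and $\langle a,c\rangle=0$.*

*Then there are $\kappa,\lambda_0>0$ such that*

$$|F(x,\lambda)|\ge\kappa\,(\lambda|P(x)|+\lambda^2),\qquad x\in X,\quad 0<\lambda\le\lambda_0 . \tag{9}$$

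*Proof.* By compactness it suffices to prove (9) near each point $x$. If $P(x)\ne0$, then $\hat G(x)\ne0$, and $|F|$ is bounded away from zero near $x$ for small $\lambda$.

In case (A), the quadratic map $(\sigma,\lambda)\mapsto\sigma^2\hat G+\sigma\lambda a+\lambda^2c$ has no zero on the unit circle, at $x$ and hence near $x$. So $|F|$ is at least a positive multiple of $P^2+\lambda^2$, which gives (9).

In case (B), near $x$ we have

$$\langle a,F\rangle=P^3+\lambda P|a|^2,$$

and hence $|F|\ge\lambda|P||a|$. For any fixed $\eta>0$, this proves (9) where $|P|\ge\eta\lambda$. Where $|P|\le\eta\lambda$, we have

$$|F|\ge\lambda^2\big(|c|-\eta|a|-\eta^2|\hat G|\big).$$

This proves (9) there, provided $\eta$ is small. □

By (7), the following proposition proves Theorem 1(ii).

**PROPOSITION 3.** *If $\mathcal D$ is solvable, there is a polynomial map $h(x,\lambda)$, with $h(x,0)=h(x)$, that has no zero in $X$ for all sufficiently small $\lambda>0$.*

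*Proof.* Take $w_1,w_2$ from Lemma 1(b).

*Step 1. Continuous coefficients.* Fix $i$, and let $Z_i=\{x\in X\mid |p_i|\le1/2\}$. The set $Z_i\cap K$ has two disjoint closed parts. The first lies over $\theta_i\in[-\frac12,\frac12]$, and the second over $\theta_i\in[\frac72,\frac92]$. Define $t$ and $w$ on these parts as follows.

- At points of the first part in $C_i$, let $t$ be the cone coordinate, and let $w=\zeta_i(y)$.
- At the other points of the first part, let $t=1$ and $w=w_i(y)$, where $y\in V$ is the second coordinate.
- On the second part, let $t=1$ and $w=e$.

Since $w_i=\zeta_i$ on $E_i$, the maps $t$, $tw$ and $R=R(t,w)$ are continuous. Extend them to $Z_i$ through $\rho$. Everywhere on $Z_i$ we then have

$$G_i=R\,(\chi(t)p_i,\ tw).$$

Put $a^0=R\nu$ and $c^0=R\,(0,e)$. These vectors are orthonormal, and $a^0=\xi_i$ for $t\le1/2$. Where $t\le1/2$, the vectors

$$a^1=\hat\xi_i,\qquad c^1=c^0-\frac{\langle c^0,\hat\xi_i\rangle}{|\hat\xi_i|^2}\,\hat\xi_i$$

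are within $2\varepsilon$ of $a^0$ and $c^0$, and they are nonzero and orthogonal.

Let $(a_i,c_i)$ equal $(a^1,c^1)$ for $t\le1/3$ and $(a^0,c^0)$ for $t\ge1/2$. Interpolate linearly in between, and extend continuously from $Z_i$ to $X$.

*Step 2. Each factor is nonzero.* Let $P_i(x)=0$. By (6), $|p_i(x)|\le5\varepsilon$, so $x$ is interior to $Z_i$ relative to $X$. If $t<1/3$, condition (B) holds.

If $t\ge1/3$, then $|\hat G_i|\ge t-\varepsilon>0$. We use the elementary bound

$$|(s,\ s^2tw+e)|\ge\tfrac19(1+s^2)\qquad(\tfrac14\le t\le1).$$

To check it, use $|s^2tw+e|\ge1/2$ for $s^2\le1/2$, the first coordinate for $1/2\le s^2\le8$, and $|s^2tw+e|\ge s^2/4-1$ for $s^2\ge8$.

The vector $s^2\hat G_i+sa_i+c_i$ differs from $R\,(s,\ s^2tw+e)$ by at most

$$6\varepsilon s^2+2\varepsilon|s|+2\varepsilon\le7\varepsilon(1+s^2).$$

Hence it is nonzero, and condition (A) holds. By Lemma 3, the family $F_i$ defined by (8) satisfies (9).

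*Step 3. One factor has positive first coordinate.* Call $i$ *good* at $x\in X$ if $\hat G_i(x)$ has positive first coordinate and one of the following holds: either $P_i(x)\ne0$, or the first coordinates of $a_i(x)$ and $c_i(x)$ are $0$ and $1$, respectively. We claim that every point has a good index.

If $\rho(x)\in(I_1\cup I_1')\times W_1$, then $G_2=\nu$ and $|p_2|=1$, so the index $2$ is good. Symmetrically, the index $1$ is good if $\rho(x)\in(I_2\cup I_2')\times W_2$.

Otherwise $\rho(x)\in(T\setminus Q)\times N$, and $G_1=G_2=\nu$. Any index with $P_i(x)\ne0$ is then good. If both $P_i(x)$ vanish, then $x\in Z_1\cap Z_2$. By Lemma 1(b), for at least one $i$ the value of $w$ in Step 1 is $e$. For that index $a_i=(0,-e)$ and $c_i=\nu$, so it is good.

If $i$ is good at $x$, the first coordinate of $F_i$ is positive near $x$ for small $\lambda>0$. Indeed, either it is positive already at $\lambda=0$, or it is a positive definite quadratic form in $(P_i,\lambda)$. Both properties survive small uniform changes of $a_i$ and $c_i$.

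*Step 4. Polynomial coefficients.* Replace $a_i$ and $c_i$ by polynomial maps that approximate them uniformly on $X$. If the error is at most $\kappa/2$, then (9) shows that $F_i$ still has no zero in $X$ for small $\lambda>0$. By Step 3 and compactness, if the error is small enough, then at each point of $X$ at least one $F_i$ has positive first coordinate, for all $\lambda>0$ below a common bound.

By (3), the polynomial map

$$h(x,\lambda)=4\,F_1(x,\lambda)\circ F_2(x,\lambda)$$

then has no zero in $X$. At $\lambda=0$ it reduces to (5). □

This completes the proof of Theorem 1.

**REMARK 1.** The equations can be taken to be the same for all $\mathcal D$, in $17$ variables and with two inequalities. Formula (5) reads $h=\Phi(U(x))$, where $U=(\hat G_1,\hat\xi_1,\hat G_2,\hat\xi_2)$ and $\Phi:\mathbb R^{12}\to\mathbb R^3$ is a fixed polynomial map of degree ten. Choose the approximations with accuracy $\varepsilon/2$, and consider

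$$g(x)\le0,\qquad4\varepsilon^{-2}|y-U(x)|^2-1\le0,\qquad\Phi(y)=0 .$$

In case (i), stability follows by restriction to $y=U(x)$. The proof of Proposition 3 uses only that four polynomial maps on a compact set are $\varepsilon$-close to the maps $G_i,\xi_i$ composed with a continuous map into $K$. It therefore applies to the set of pairs $(x,y)$ satisfying the two inequalities.

## 6. Application: Limits of Robust Global Optimization

Call a system of constraints *removable* if it is the member $\lambda=0$ of a family, polynomial in $(x,\lambda)$, that is infeasible for all small $\lambda>0$. The members of such a family lie in a finite-dimensional space of polynomials. So a removable system has $v^*=+\infty$ for every norm.

### 6.1. THE ESSENTIAL OPTIMAL VALUE

**COROLLARY 1.** *Let the norm dominate the uniform norm, and consider problems (P) with $n=5$, $m=3$ and one inequality.*

(a) *Essential feasibility is undecidable. If the norm is at least the uniform norm, no algorithm can even select, for every instance, a true statement from the pair "$v^*<+\infty$" and "$v(1/2)=+\infty$".*

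(b) *No algorithm computes $v^*$ with error less than $1/4$, even when $f$ is linear and $v^*$ is known to be finite.*

(c) *There is no computable function $\Delta(\mathrm P)$ such that feasibility under all sufficiently small perturbations of degree at most $\Delta(\mathrm P)$ implies essential feasibility.*

(d) *The essentially feasible instances are not recursively enumerable.*

*Proof.* Apply Theorem 1 with $B=[-1,1]^5$. In case (i), perturbations of uniform size at most $1/2$ in each constraint are feasible. In case (ii), the system is removable. This proves (a). It also proves (d), since the unsolvable Diophantine systems are not recursively enumerable.

For a given degree, feasibility under all sufficiently small perturbations is a first-order property, and so is decidable. Hence (c) follows from (a).

For (b), add to $K$ a disjoint copy $K_0$ of the cube $[-1,1]^3$. On $K_0$ let $G_1$ and $\xi_1$ be the identity map, and let $G_2=\xi_2=\nu$. Place the neighbourhood of $K$ in $x_1\le-1/4$ and the neighbourhood of $K_0$ in $x_1\ge1/4$. Define $g$ and $h$ as before, and let $f=x_1$.

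On $\partial K_0$, the map $h$ is the product of a scalar greater than $3$ and a map within $1/100$ of the identity. So every continuous map within $1$ of $h$ has degree one on $\partial K_0$ and vanishes somewhere in $K_0$. Thus $v^*$ is finite. By Propositions 2 and 3, $v^*\le-1/4$ if $\mathcal D$ is unsolvable, and $v^*\ge1/4$ if it is solvable. □

Part (a) excludes the kind of conclusion that a SIT algorithm reaches with a fixed tolerance. By part (d), any system of effectively checkable certificates of stability misses some stable problem.

### 6.2. D.C. AND MONOTONIC OPTIMIZATION

**COROLLARY 2.** *Let the norm dominate the uniform norm. Essential feasibility is undecidable for polynomial systems*

$$g_1\le0\le g_2,\qquad h=0,$$

*with three equations in six variables, when $g_1,g_2$ are convex on the box. It is also undecidable when the box lies in $\mathbb R^6_+$ and $g_1,g_2$ are increasing.*

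*Proof.* Write the polynomial $g$ of Theorem 1 as $g^+-g^-$, with $g^\pm$ convex on $B$. Take

$$g_1=g^+(x)-y,\qquad g_2=g^-(x)-y,$$

with $y$ in a sufficiently large interval. These constraints imply $g\le0$, so removability is preserved. Where $g\le-1$, the choice $y=(g^++g^-)/2$ satisfies both with slack at least $1/2$. So Theorem 1(i) gives essential feasibility when $\mathcal D$ is unsolvable.

In the monotonic case, translate $B$ into $\mathbb R^5_+$ and take $g^\pm$ with nonnegative coefficients. Use $g_1=g^++y-M$ and $g_2=g^-+y-M$, where $0\le y\le M$ and $M\ge\max_Bg^\pm$. The same argument applies with $y=M-(g^++g^-)/2$. □

### 6.3. SMOOTH PERTURBATIONS

Call a system *$C^1$-stable* if all perturbations that are sufficiently small in the $C^1$ norm on its box are feasible. This property survives the introduction of auxiliary variables.

**LEMMA 4.** *Adjoin to a polynomial system on $B$ new variables $y_1,\dots,y_k$ and polynomial equations*

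$$y_j=\varphi_j(x,y_1,\dots,y_{j-1}),\qquad j=1,\dots,k.$$

*Let $y(x)$ be their solution, and let $y$ range over a box whose interior contains $y(B)$. Replace the original constraint functions by any polynomials in $(x,y)$ that agree with them when $y=y(x)$. Then $C^1$-stability and removability both pass to the new system.*

*Proof.* To preserve removability, keep the new equations fixed and add the original perturbations to the other constraints.

For stability, use the coordinates $\eta_j=y_j-\varphi_j$. This change of variables is polynomial and has a polynomial inverse. After a perturbation of $C^1$ size $\delta$, the new equations take the form $\eta=\omega(x,\eta)$, with $\|\omega\|_{C^1}=O(\delta)$. For small $\delta$, the contraction principle and the implicit function theorem give a solution $\eta(x)$ on $B$ with $\|\eta\|_{C^1}=O(\delta)$. Substituting it into the other perturbed constraints gives a perturbation of the original system of $C^1$ size $O(\delta)$. □

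**THEOREM 2.** *Let the norms dominate the $C^1$ norm. Essential feasibility is undecidable in each of the following classes:*

(a) *$m$ equations and one inequality in $n$ variables, for any fixed $m\ge3$ and $n\ge m+2$;*

(b) *$m$ equations and no inequality in $n$ variables, for any fixed $m\ge4$ and $n\ge m+2$;*

(c) *equations of degree at most two and no inequality, with $m$ and $n$ part of the input.*

*Proof.* In each class we construct a system that is $C^1$-stable if $\mathcal D$ is unsolvable and removable otherwise.

(a) Adjoin to the system of Theorem 1 the equations $y_1=\dots=y_{m-3}=0$, and apply Lemma 4. Then add $n-m-2$ variables that occur in no constraint.

(b) Consider the four equations

$$g(x)+s^2=0,\qquad h(x)=0, \tag{10}$$

on $B\times[-M,M]$, where $M^2>\max_B|g|+1$. Every solution has $g\le0$, so (10) is removable if $\mathcal D$ is solvable.

Now let $\mathcal D$ be unsolvable. Add to the first equation a function $u(x,s)$ with $|u|\le1/2$ and $|\partial u/\partial s|\le1/2$. For each $x$ with $g(x)\le-1$, the left side is negative at $s=1/2$, positive at $s=M$, and strictly increasing in between. It therefore has a unique root $s(x)$ in that interval, and this root depends continuously on $x$. Substitute $s(x)$ into the other three perturbed equations and apply Theorem 1(i). This shows that (10) is $C^1$-stable. Larger $m$ and $n$ are obtained as in (a).

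(c) Apply Lemma 4 to (10), generating all its monomials by successive products of two variables. □

Finally we consider a single solution rather than the whole feasible set. A solution $\bar x$ is *stable* if, for every $\eta>0$, all sufficiently small perturbations have a solution within $\eta$ of $\bar x$.

**THEOREM 3.** *Let the norm dominate the $C^1$ norm on $[-1,1]^7$. Given four polynomial equations in seven variables, with rational coefficients, for which the origin is a nonisolated solution, it is undecidable whether the origin is stable.*

*Proof.* Take $g,h$ from Theorem 1. Since $g$ is positive outside a ball and negative somewhere, its degree $d$ is even and positive, and its leading form is nonnegative. Let $L>\deg h$. In the variables $(x,\tau,s)$ consider the polynomial equations

$$\tau^dg(x/\tau)+s^2=0,\qquad\tau^Lh(x/\tau)=0. \tag{11}$$

Choose $z$ with $g(z)\le-1$ and $h(z)=0$. The curve $(\tau z,\ \tau,\ \tau^{d/2}\sqrt{-g(z)})$ consists of solutions, so the origin is a nonisolated solution.

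Suppose that $\mathcal D$ is unsolvable. For fixed small $\tau>0$, the substitution $x=\tau x'$, $s=\tau^{d/2}s'$ turns (11) into (10), up to constant factors. Hence every sufficiently small perturbation of (11) has a solution at distance $O(\tau)$ from the origin. As $\tau$ can be taken arbitrarily small, the origin is stable.

Suppose that $\mathcal D$ is solvable. Take $h(x,\lambda)$ from Theorem 1(ii), and let $2k$ be at least its degree in $x$. Then

$$\tau^dg(x/\tau)+s^2+\lambda=0,\qquad\tau^Lh(x/\tau,\ \lambda\tau^{2k})=0$$

is a polynomial deformation of (11). For $\lambda>0$, the first equation forces $\tau\ne0$ and $g(x/\tau)<0$. If moreover $|\tau|\le1$ and $\lambda\le\lambda_0$, then $0<\lambda\tau^{2k}\le\lambda_0$, and the second equation has no solution. So (11) is removable, and the origin is not stable. □

If the objective is the squared distance to the origin, the origin is the unique optimal solution of (11). Thus, even when a nonisolated optimal solution is given, one cannot decide whether it is stable.

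## 7. Illustrative Example

The equation $z^2=c$ can be put in the form (1) with two tori:

$$\alpha_1\beta_0-\alpha_0\beta_1=0,\qquad\alpha_1\beta_1-c\,\alpha_0\beta_0=0 .$$

Take $\alpha_0=\beta_0=1$. On $N_1$ the classes $\omega_1,\omega_2$ have coordinates $(\alpha_1,1)$ and $(\beta_1,1)$. On $N_2$ they have coordinates $(\alpha_1,c)$ and $(1,\beta_1)$.

For $c=4$, choose $\alpha_1=\beta_1=2$. Both classes are then $(2,1)$ on $N_1$, and they are $(2,4)$ and $(1,2)$ on $N_2$. They are proportional on each torus. So the maps $w_1,w_2$ can be chosen as in Lemma 1(b), and Proposition 3 gives a polynomial deformation that removes all feasible points.

For $c=2$, proportionality on both tori would require $\alpha_1^2=2$. The system constructed in Section 3 is then feasible under every continuous perturbation of size one.

In both cases the exact feasible set is nonempty, and the Jacobian of $h$ vanishes at every feasible point. The difference in stability is decided by whether $c$ is a square.

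## 8. Conclusions

For polynomial programs, the essential optimal value is computable with at most one equality constraint. With three equality constraints and five variables it is not computable, for any norm dominating the uniform norm. For norms dominating the $C^1$ norm, the same holds for all $m\ge3$ and $n\ge m+2$. In these cases a finite robust method must therefore assume something that the methods for inequalities do not need, such as a constraint qualification or a bound on the degree of the perturbations.

The instances constructed here are degenerate, so the results do not conflict with algorithms that assume regularity. For smooth perturbations we have not settled the case of exactly two equations, or the cases $m\ge3$ with $n=m$ or $n=m+1$.

## References

1. Basu, S., Pollack, R. and Roy, M.-F. (2006), *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer-Verlag, Berlin.
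2. Čadek, M., Krčál, M., Matoušek, J., Vokřínek, L. and Wagner, U. (2014), Extendability of continuous maps is undecidable. *Discrete and Computational Geometry* 51, 24–66.
3. Franek, P. and Krčál, M. (2015), Robust satisfiability of systems of equations. *Journal of the ACM* 62(4), Article 26; arXiv:1402.0858.
4. Franek, P., Krčál, M. and Wagner, H. (2016), Solving equations and optimization problems with uncertainty, arXiv:1607.06344.
5. Franek, P., Ratschan, S. and Zgliczynski, P. (2016), Quasi-decidability of a fragment of the first-order theory of real numbers. *Journal of Automated Reasoning* 57, 157–185.
6. Füllner, C., Kirst, P. and Stein, O. (2021), Convergent upper bounds in global minimization with nonlinear equality constraints. *Mathematical Programming* 187, 617–651.
7. Kozlowski, A. and Yamaguchi, K. (2000), Topology of complements of discriminants and resultants. *Journal of the Mathematical Society of Japan* 52, 949–959.
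8. Matiyasevich, Yu.V. (1993), *Hilbert's Tenth Problem*, MIT Press, Cambridge, MA.
9. Robinson, S.M. (1976), Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM Journal on Numerical Analysis* 13, 497–513.
10. Rourke, C.P. and Sanderson, B.J. (1972), *Introduction to Piecewise-Linear Topology*, Springer-Verlag, Berlin.
11. Tuy, H. (2005), Robust solution of nonconvex global optimization problems. *Journal of Global Optimization* 32, 307–323.
12. Vassiliev, V.A. (1992), *Complements of Discriminants of Smooth Maps: Topology and Applications*, American Mathematical Society, Providence.
13. Vokřínek, L. (2017), Decidability of the extension problem for maps into odd-dimensional spheres. *Discrete and Computational Geometry* 57, 1–11.
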